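# WHERE FINGERPRINTS COLLIDE: LOWER BOUNDS FOR SUMMARIZING THE RESPONSE OF A VARIATIONAL SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given the operator and the perturbation level, the first-order covariance of a variational solver under random perturbations of its data determines its Jacobian. Fingerprints of learned priors keep only a few numbers from this covariance. We ask how few suffice to separate, at common measurements, all convex priors of bounded curvature whose reconstructions are uniformly close and whose Jacobians are not. For $n$ pixels and any nonzero operator with a null space, every continuous summary with at most $n/2$ entries takes identical values on two such priors at almost every measurement. A summary with $n$ entries suffices, and $n$ is optimal when it is a power of two and the rank is odd. For a known invertible operator, one number suffices. If the summary is fixed before the operator and is the mean of $B$ smooth statistics of $N$ re-solves, with $BN<n$, then it fails for almost every operator once the curvature bound is large enough. The determinant succeeds with $BN=n$. Finally, for invertible operators and bands aligned with their singular vectors, we locate the threshold at which band energies stop separating priors.

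## 1 INTRODUCTION

Learned regularizers can produce nearly identical reconstructions and still react differently to a change in the data. Anonymous (2027) uses this to attribute a solver to its prior. That work calls the covariance of reconstructions from perturbed measurements the *response*, and proves that it determines the Jacobian of a variational solver, given the operator and the perturbation level.

The attribution method uses far less than the theorem does. The theorem takes an $n\times n$ matrix and the operator. The fingerprint takes twelve band energies, estimates them from eight re-solves, discards their common scale, and does not use the operator. It performs well on trained priors, but the theorem does not say what survives this compression. We therefore ask:

*How small can a summary of the response be, if it must separate all priors that reconstruct alike and respond differently?*

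Counting parameters does not answer this question. The Jacobians of two uniformly close solvers cannot differ arbitrarily, because their difference is the derivative of a small function. In some settings this constraint is so strong that a single number detects every difference. A lower bound must therefore construct whole regularizers and match their summaries across all measurements.

**Our approach.** We perturb the convex conjugate of the objective by ridge functions. This yields two solvers that alternate between the same two Jacobians in opposite phase. They are as close as we wish, and a summary misses their difference whenever it takes one value on both Jacobians. We find such Jacobians by a topological argument when the operator has a null space, and by passing to responses of low rank when the operator is unknown. The upper bounds come from elliptic estimates.

**Main contributions.** For least-squares solvers with convex regularizers of bounded curvature, we prove the following.

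- With a null space, the least size of a continuous summary that separates these priors is more than $n/2$ and at most $n$. It equals $n$ when $n$ is a power of two and the rank is odd (Section 4).
- With a known invertible operator, one number suffices. A mean of $B$ smooth statistics of $N$ re-solves that works for all curvature bounds and a positive-measure set of operators needs $BN\ge n$, and this is attained (Section 5).
- For an invertible operator and aligned bands, band energies succeed or fail according to whether the inverse square root of the filter factor varies by less or more than $2$ within the bands. Centering their logarithms makes them fail for every invertible operator (Section 6).

## 2 RELATED WORK

**Identifying a function from few numbers.** The first-order covariance of a variational solver goes back to Fessler (1996), and Anonymous (2027) inverts it. A convex function is determined up to a constant by the norm of its proximal map, under a mild normalization (Vilches, 2021), and related results hold for its slope (Daniilidis & Drusvyatskiy, 2023). For model classes of dimension $d$, Alberti et al. (2026) identify the unknown from $2d+1$ random scalars under a rank condition. Our classes are infinite-dimensional, and we count the numbers retained per measurement.

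**Oscillating gradients.** Maps that alternate between two gradients are the laminates of Ball & James (1987), and excluding oscillations by ellipticity is a classical idea (Šverák, 1993). The closest result to Section 4 is that of Cassese (2025). It relates the least number of *linear* functionals in a Korn inequality to nonsingular bilinear maps, whose basic obstruction is due to Hopf (1941) and Stiefel (1941). We use their cohomological method and the classical example of polynomial multiplication. Our lower bound covers all continuous summaries, is realized by convex solvers, and gains from the symmetric block of the Jacobian the extra entry that makes it exact.

**Unbiased estimation and products of matrices.** The sample size needed for unbiased estimation was studied by Halmos (1946). Agrawal et al. (2012) use minors of Jacobians to bound representations of the determinant by few polynomials, and Section 5 combines a degree count of that kind with the completeness of Gaussian families. Strang (1962) determined when the symmetrized product of positive definite matrices with given spectral bounds must be positive definite. Section 6 solves a variant for the matrix interval that a curvature bound defines.

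## 3 FAITHFUL SUMMARIES AND COLLISIONS

**Notations.** Let $A\in\mathbb R^{r\times n}$ have rank $r\ge1$, and put $M=A^\top A$. Full row rank loses nothing, because the solver ignores data orthogonal to the range of $A$. We absorb the regularization parameter into $R$ and write

$$\hat x(b)=\arg\min_x\ \tfrac12\|Ax-b\|^2+R(x).\tag{1}$$

The class $\mathcal R(\mu,L)$ consists of all $R$ with Lipschitz gradient and $\mu I\preceq\nabla^2R\preceq LI$ almost everywhere. Here $0\le\mu<L$, and we require $\mu>0$ when $r<n$. The solver is then Lipschitz and has a Jacobian $J(b)$ almost everywhere. Norms are Euclidean or spectral.

**The response.** We take the perturbation level as known and divide it out, so that the first-order response is $C=JJ^\top$. The matrix $S=AJ$ is symmetric positive definite. As shown by Anonymous (2027, Theorem 1),

$$ACA^\top=S^2,\qquad J=CA^\top(ACA^\top)^{-1/2}.\tag{2}$$

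A *summary* with $B$ entries is a continuous map $F$ from $\{JJ^\top: AJ\text{ symmetric positive definite}\}$ to $\mathbb R^B$. It may depend on $A$ unless we say otherwise. For invertible $A$, its domain is the set of all positive definite matrices.

**Definition 1 (Faithful summary).** $F$ is *faithful* on a class of priors if, for every ball $\Omega\subset\mathbb R^r$ and all sequences $R_j,R_j'$ in the class,

$$\sup_\Omega\|\hat x_j-\hat x_j'\|\to0\ \text{ and }\ \int_\Omega\|F(C_j)-F(C_j')\|\to0\quad\Longrightarrow\quad\int_\Omega\|J_j-J_j'\|\to0 .$$

**Definition 2 (Collision).** $F$ has a *collision* in a class, with gap $\eta>0$, if for every $\delta>0$ the class contains priors $R_+$ and $R_-$ such that

$$\|\hat x_+(b)-\hat x_-(b)\|\le\delta,\qquad\|J_+(b)-J_-(b)\|\ge\eta,\qquad F(C_+(b))=F(C_-(b))$$

for almost every $b\in\mathbb R^r$.

By Equation (2), the full response is faithful. A summary with a collision is not, and neither is any function of it. Additional measurements do not resolve a collision. In particular, the two priors have the same population centroid under every distribution of measurements that has a density.

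## 4 A NULL SPACE FORCES LINEARLY MANY ENTRIES

We begin with problems such as inpainting, super-resolution and undersampled MRI. The summary may use the operator and the exact response in any continuous way.

**Theorem 1 (Size of a faithful summary).** *Let $1\le r<n$ and $0<\mu<L$.*

*(i) Every summary with $B\le\max(r,n-r)$ entries has a collision in $\mathcal R(\mu,L)$. If $n$ is a power of two, so does every summary with $B\le n-\gcd(n,r)$ entries. The gap depends only on $\mu$, $L$ and the extreme nonzero singular values of $A$.*

*(ii) Some summary with $n$ entries is faithful on $\mathcal R(\mu,L)$.*

The response has $nr-r(r-1)/2$ degrees of freedom. They can be compressed to $n$ numbers, but never to $n/2$. For inpainting a $64\times64$ image from an odd number of pixels, the optimum is exactly $4096$. For $4\times$ super-resolution of the same image, where $r=256$, it is at least $3841$. We prove Theorem 1 in Section A.3.

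**The colliding priors are regular.** In all our collisions, the priors are quadratic near the reconstruction of almost every measurement, so they satisfy the local regularity assumption of Anonymous (2027) there. When $F$ is linear, as band energies are, the collision is also exact beyond first order. It holds for the true covariance of Gaussian re-solves, at every measurement and every perturbation level (Lemma 6).

## 5 NOT KNOWING THE OPERATOR COSTS ENTRIES OR RE-SOLVES

Without a null space, the least size drops to one.

**Theorem 2 (One number suffices).** *Let $A$ be invertible and $L>0$. Each of $\operatorname{tr}(ACA^\top)$ and $\det C$ is faithful on $\mathcal R(0,L)$.*

The first summary is the mean of $\|Az\|^2$ for one deviation $z\sim\mathcal N(0,C)$, but it uses the operator. The second does not use the operator, but its unbiased estimate $\det[z_1,\dots,z_n]^2/n!$ takes $n$ re-solves. We now show that a cost of this kind cannot be avoided.

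An *$N$-sample summary* has the form

$$F(C)=\mathbb E\,g(z_1,\dots,z_N),\qquad z_i\sim\mathcal N(0,C)\text{ independent},\tag{3}$$

where $g:\mathbb R^{n\times N}\to\mathbb R^B$ is $C^2$, and $g$ and its first two derivatives grow at most polynomially. Examples are band energies, higher moments, and the mean features of a network with softplus or tanh activations applied to stacked re-solves.

**Theorem 3 (Entries times re-solves).** *Let $F$ be an $N$-sample summary with $B$ entries.*

*(i) If $BN<n$, then for almost every $A\in\mathbb R^{n\times n}$ there is $L<\infty$ such that $F$ has a collision in $\mathcal R(0,L)$.*

*(ii) Let $\Pi_1,\dots,\Pi_d$ be nonzero orthogonal projectors with sum $I$. If $BN<d$, the same conclusion holds for almost every $m\in(0,\infty)^d$ and every square $A$ with $A^\top A=\sum_im_i\Pi_i$.*

Both bounds are attained. The determinant has $(B,N)=(1,n)$. The energies $\operatorname{tr}(\Pi_iC)$ have $(B,N)=(d,1)$, and they are faithful for every $m$ because $\operatorname{tr}(ACA^\top)$ is a linear combination of them. We prove Theorem 2 in Section A.2 and Theorem 3 in Section A.4.

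**Deblurring.** For periodic convolutions, the $\Pi_i$ correspond to the frequency pairs $\{\omega,-\omega\}$, so $d\ge n/2$. Among one-sample summaries that work for all invertible convolutions and all curvature bounds, the full noise power spectrum therefore has the least possible size. With eight re-solves, at least $n/16$ entries are needed.

## 6 FILTER FACTORS DECIDE WHEN BAND ENERGIES SUFFICE

In Theorem 3, the curvature bound depends on the summary and the operator. For band energies, we can locate the transition.

Let $A$ be invertible, and let $P_1,\dots,P_B$ be nonzero orthogonal projectors with sum $I$. The *band energies* are $e_\ell=\operatorname{tr}(P_\ell C)$. We call the bands *aligned* if they commute with $M$, as frequency rings do for a periodic blur. For an eigenvalue $m$ of $M$, put

$$q(m)=\sqrt{1+L/m},\tag{4}$$

the inverse square root of the Tikhonov filter factor $m/(m+L)$. Let $\Delta$ be the largest value of $q(m)-q(m')$ over eigenvalues $m,m'$ that occur in a common band.

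**Theorem 4 (Threshold for band energies).** *Let $A$ be invertible and the bands aligned. If $\Delta<2$, the band energies are faithful on $\mathcal R(0,L)$. If $\Delta>2$, they have a collision in $\mathcal R(0,L)$.*

This gives a rule for designing bands: make them narrow in $q$. If $q$ ranges over $[q_{\min},q_{\max}]$, then $\lfloor(q_{\max}-q_{\min})/2\rfloor+1$ bands suffice. For denoising, $\Delta=0$ and even $\operatorname{tr}C$ is faithful.

**Example 1 (Twelve rings under a Gaussian blur).** Figure 2 of Anonymous (2027) uses a $64\times64$ grid, twelve rings of equal width, the symbol $\exp(-2\pi^2\,0.6^2|\omega|^2)$, and priors of curvature at most $L=0.16$. The outer ring contains $\omega=(\frac12,\frac12)$, where $q\approx14.00$, and $\omega=(\frac{30}{64},\frac{30}{64})$, where $q\approx9.14$. That setting therefore admits convex priors, within the same curvature bound, whose Jacobians differ and whose twelve energies agree at every measurement and perturbation level.

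The fingerprint of that work also removes the common scale of the energies, and this step alone creates collisions.

**Proposition 5 (Centering creates collisions).** *For every invertible $A$, every choice of bands and every $L>0$, the centered log energies $\log e_\ell-B^{-1}\sum_{i}\log e_i$ have a collision in $\mathcal R(0,L)$.*

We prove both statements in Section A.5.

## 7 CONCLUSION

For convex priors that reconstruct alike, the response can be compressed to one number when the operator is invertible, and to order $n$ numbers, but no fewer, when it has a null space. A summary that is small, independent of the operator and a mean of smooth statistics of few re-solves cannot be faithful in general. Guarantees for such fingerprints must use more about the candidate priors, such as the curvature bound in Theorem 4.

These are worst-case statements about population quantities. Our priors are constructed, need not be translation invariant, and do not contradict the accuracy observed on trained priors. For nonlinear summaries, the collisions concern the first-order response. Faithfulness is qualitative, and we prove no dimension-free rate for it. We leave open the case $\Delta=2$, the exact optimum for the remaining pairs $(n,r)$ in Theorem 1, and whether Theorem 3 is tight for $1<N<n$.

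## A PROOFS AND SUPPORTING RESULTS

### A.1 Two Jacobians give a collision

**Duality.** Let

$$\mathcal K(\mu,L)=\{K=K^\top:\ (M+LI)^{-1}\preceq K\preceq(M+\mu I)^{-1}\}.$$

Convex conjugation exchanges strong convexity and smoothness. Hence $R\mapsto\psi=(\frac12\|A\cdot\|^2+R)^*$ is a bijection from $\mathcal R(\mu,L)$ onto the functions with Lipschitz gradient whose Hessian lies in $\mathcal K(\mu,L)$ almost everywhere. The optimality condition for Equation (1) gives

$$\hat x(b)=\nabla\psi(A^\top b).\tag{5}$$

In particular, $A\hat x$ is the gradient of $b\mapsto\psi(A^\top b)$. The Hessian of this function is $S$, and $A(M+LI)^{-1}A^\top\preceq S\preceq I$.

**Lemma 6 (Ridge construction; cf. Ball & James, 1987).** *Let finitely many vectors $k_i$ satisfy $Ak_i=\nu\ne0$, and let $t_i\in\mathbb R$ satisfy $e:=\sum_it_ik_i\neq0$. Suppose that $K+\sum_i\theta_it_ik_ik_i^\top\in\mathcal K(\mu,L)$ whenever all $|\theta_i|\le1$. If $F$ takes the same value on the responses of the two Jacobians $KA^\top\pm e\nu^\top$, then $F$ has a collision in $\mathcal R(\mu,L)$ with gap $2\|e\|\|\nu\|$.*

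*If $F$ is linear, it also agrees on the exact covariances of $\hat x_\pm(b+\xi)$, for every $b$, every $\sigma>0$ and $\xi\sim\mathcal N(0,\sigma^2I)$.*

*Proof.* Let $w$ be a function whose derivative is a triangle wave, so that $w'$ is bounded and $w''=\pm1$ outside a discrete set. For $h>0$, define

$$\psi_\pm(y)=\tfrac12y^\top Ky\pm h^2\sum_it_i\,w(k_i^\top y/h).$$

The Hessians lie in $\mathcal K(\mu,L)$, so $\psi_\pm$ correspond to priors $R_\pm\in\mathcal R(\mu,L)$. Since $k_i^\top A^\top b=\nu^\top b$, Equation (5) gives

$$\hat x_\pm(b)=J_0b\pm h\,w'(\nu^\top b/h)\,e,\qquad J_0=KA^\top .$$

The solvers differ by $O(h)$ uniformly in $b$. Outside a discrete family of parallel hyperplanes, their Jacobians are $J_0+e\nu^\top$ and $J_0-e\nu^\top$ in some order. This is a collision. At such $b$, the function $\psi_\pm$ is quadratic near $A^\top b$, so $R_\pm$ is quadratic near $\hat x_\pm(b)$.

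For linear $F$, the hypothesis says that $F(X)=0$, where $X=J_0\nu e^\top+e\nu^\top J_0^\top$. The two exact covariances differ only in their cross terms. By Gaussian integration by parts, their difference is $2\sigma^2\,\mathbb E[w''(\nu^\top(b+\xi)/h)]\,X$, on which $F$ vanishes. □

With a single vector $k$ and coefficient $t$, the two Jacobians are $(K\pm tkk^\top)A^\top$, and their responses are

$$C^\pm=KMK+t^2(k^\top Mk)\,kk^\top\pm t\,(uk^\top+ku^\top),\qquad u=KMk.\tag{6}$$

### A.2 Ellipticity and the proof of Theorem 2

We use the estimate of Lin (1986), in the form of Yu (2016, Theorem 1.1). Let $\mathbb B_\varrho\subset\mathbb R^r$ be the ball of radius $\varrho$. Let $a$ be a measurable symmetric matrix field on $\mathbb B_1$ with $\theta I\preceq a\preceq\theta^{-1}I$. There are $\epsilon,c>0$, depending only on $r$ and $\theta>0$, such that

$$\|\nabla^2v\|_{L^\epsilon(\mathbb B_{1/2})}\le c\left(\|v\|_{L^\infty(\mathbb B_1)}+\|\operatorname{tr}(a\nabla^2v)\|_{L^r(\mathbb B_1)}\right).\tag{7}$$

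By mollification, this holds for every $v$ with Lipschitz gradient.

**Lemma 7 (Ellipticity excludes oscillation).** *Let $v_j$ have uniformly Lipschitz gradients on a bounded open set, and let $\theta I\preceq a_j\preceq\theta^{-1}I$ be measurable. If $\nabla v_j\to0$ uniformly and $\operatorname{tr}(a_j\nabla^2v_j)\to0$ in $L^1$, then $\nabla^2v_j\to0$ in $L^1$.*

*Proof.* On any ball in the set, subtract constants so that $v_j\to0$ uniformly. The traces are uniformly bounded, so they tend to zero in $L^r$. By Equation (7), the Hessians tend to zero in measure on the concentric ball of half the radius. Countably many such balls cover the set, and the Hessians are uniformly bounded. □

**Lemma 8 (A criterion for faithfulness).** *Let $A$ be invertible, and let $f$ be a $C^1$ linear combination of the entries of $F$. If*

$$k^\top\,\nabla f(KMK)\,KMk>0\qquad\text{for all }K\in\mathcal K(0,L),\ k\ne0,\tag{8}$$

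*then $F$ is faithful on $\mathcal R(0,L)$.*

*Proof.* The gradient of $K\mapsto f(KMK)$ is $MK\nabla f+\nabla f\,KM$. By Equation (8), it is positive definite, and uniformly so on the compact convex set $\mathcal K(0,L)$. Take two priors with conjugates $\psi$ and $\psi'$, and integrate this gradient along the segment between their Hessians at $y=A^\top b$. This gives

$$f(C(b))-f(C'(b))=\operatorname{tr}\big[a(y)\,\nabla^2(\psi-\psi')(y)\big],$$

where the ellipticity bounds of $a$ do not depend on the priors. For sequences as in Definition 1, Equation (5) lets us apply Lemma 7 to $\psi_j-\psi_j'$ on $A^\top\Omega$. Since $J=\nabla^2\psi\,A^\top$, the claim follows. □

*Proof of Theorem 2.* For $f=\operatorname{tr}(MC)$, the left side of Equation (8) is $(Mk)^\top K(Mk)>0$. For $f=\det C$, we have $\nabla f=\det(C)\,C^{-1}$, and the left side is $\det(C)\,k^\top K^{-1}k>0$. □

### A.3 Proof of Theorem 1

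Put $s=n-r$.

**A family of candidate pairs.** Let $K=(M+\frac{\mu+L}2I)^{-1}$. Every symmetric matrix within $\vartheta=(L-\mu)/(2(\|M\|+L)^2)$ of $K$ lies in $\mathcal K(\mu,L)$. Set $t=\vartheta/(1+2\|A^+\|^2)$.

Take a unit vector $\nu\in\mathbb R^r$ and a unit vector $(p,\gamma)\in\operatorname{Null}(A)\times\mathbb R$, and put $v=A^+\nu$. In Lemma 6, use

$$(k_1,k_2,k_3)=(v,\ v+p,\ v-p),\qquad(t_1,t_2,t_3)=(t\gamma,\ t/2,\ -t/2).$$

Then $Ak_i=\nu$ and $\sum_i|t_i|\|k_i\|^2\le\vartheta$. Moreover, $e=t(p+\gamma v)$ has norm at least $t\min(1,\|A\|^{-1})$, because $p\perp v$. It therefore suffices to find a zero of

$$\Phi(\nu,p,\gamma)=F(J^+J^{+\top})-F(J^-J^{-\top}),\qquad J^\pm=KA^\top\pm t(p+\gamma A^+\nu)\nu^\top,$$

where $J^{\pm\top}$ denotes the transpose of $J^\pm$. The map $\Phi$ is continuous, and

$$\Phi(-\nu,-p,\gamma)=\Phi(\nu,p,\gamma),\qquad\Phi(\nu,-p,-\gamma)=-\Phi(\nu,p,\gamma).\tag{9}$$

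**The obstruction.** Let $\mathcal L$ be the tautological line bundle over $\mathbb{RP}^{r-1}$. The quotient of the product of spheres by the first involution in Equation (9) is the sphere bundle of $\mathcal L^{\oplus s}\oplus\mathbb R$. The quotient by both involutions is the associated projective bundle. By the projective bundle formula (Husemoller, 1994), its mod 2 cohomology ring is

$$\mathbb F_2[a,x]\big/\big(a^r,\ x(x+a)^s\big),$$

where $a=w_1(\mathcal L)$ and $x$ is the first Stiefel–Whitney class of the tautological line bundle of the projective bundle.

By Equation (9), $\Phi$ is a section of the sum of $B$ copies of the latter line bundle. Suppose that it has no zero. Then the top Stiefel–Whitney class $x^B$ vanishes, so $x^B=a^rU+x(x+a)^sV$ for some polynomials $U,V$. Setting $x=0$ shows that $x$ divides $U$. Dividing by $x$ and putting $y=x+a$ gives

$$(a+y)^{B-1}\in(a^r,y^s).$$

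Thus $\binom{B-1}{i}$ is even whenever $0\le i<r$ and $0\le B-1-i<s$.

If $B\le r$, the choice $i=B-1$ is a contradiction. If $B\le s$, so is $i=0$.

Now let $n$ be a power of two, let $\gcd(n,r)=2^j$, and let $B\le n-2^j$. Append zero entries to $F$ so that $B=n-2^j$, and take $i=r-1$. Then $B-1-i=s-2^j\in[0,s)$. Among the $\log_2n$ binary digits of $B-1$, only digit $j$ is zero, and digit $j$ of $r-1$ is also zero. By Lucas' theorem, $\binom{B-1}{r-1}$ is odd, again a contradiction. This proves (i).

**A faithful summary with $n$ entries.** Let the columns of $Y\in\mathbb R^{n\times s}$ be an orthonormal basis of $\operatorname{Null}(A)$. For an $s\times r$ matrix $X$, let $\mathcal D(X)$ list its $n-1$ antidiagonal sums. With $J$ computed from $C$ by Equation (2), define

$$F(C)=\big(\operatorname{tr}(ACA^\top),\ \mathcal D(Y^\top J)\big).$$

Take sequences as in Definition 1. The difference of the first entries is $\operatorname{tr}[(S_j+S_j')(S_j-S_j')]$. By Section A.1, $S_j+S_j'$ is uniformly elliptic, and $S_j-S_j'$ is the Hessian of a function with gradient $A(\hat x_j-\hat x_j')$. Lemma 7 gives $S_j-S_j'\to0$ in $L^1(\Omega)$.

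For nonzero $\zeta\in\mathbb C^s$ and $\xi\in\mathbb R^r$, the vector $\mathcal D(\zeta\xi^\top)$ lists the coefficients of a product of two nonzero polynomials, so it is nonzero. By compactness, $\|\zeta\|\|\xi\|\le c\,\|\mathcal D(\zeta\xi^\top)\|$. Plancherel's theorem then gives

$$\|Df\|_{L^2}\le c\,\|\mathcal D(Df)\|_{L^2}$$

for every compactly supported Lipschitz map $f:\mathbb R^r\to\mathbb R^s$.

Apply this to $f_j=\chi\,Y^\top(\hat x_j-\hat x_j')$, with $\chi\in C_c^\infty(\Omega)$. The term of $Df_j$ that contains $\nabla\chi$ tends to zero uniformly. The functions $\mathcal D(Y^\top(J_j-J_j'))$ are uniformly bounded and tend to zero in $L^1$, hence in $L^2$. Therefore $Y^\top(J_j-J_j')\to0$ locally in $L^2$, and by boundedness in $L^1(\Omega)$. Since $J=A^+S+YY^\top J$, part (ii) follows. □

### A.4 Proof of Theorem 3

We find $K,k,t$ for which $F$ agrees on the two matrices in Equation (6). We first show that the gradients of $F$ keep their independence at a singular response. We then solve the equations near that response.

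**Gradients of the summary.** For $C\succeq0$ and $Z=[z_1,\dots,z_N]$, put $Q_\ell(C)=\frac12\sum_i\mathbb E\,\nabla^2_{z_i}g_\ell(Z)$. This is continuous on the closed positive semidefinite cone. Gaussian interpolation and integration by parts, both valid for singular covariances, give

$$F_\ell(C')-F_\ell(C)=\int_0^1\operatorname{tr}\big[Q_\ell(C+\tau(C'-C))\,(C'-C)\big]\,d\tau,\tag{10}$$

$$CQ_\ell(C)=\tfrac12\sum_i\mathbb E\big[z_i\,\nabla_{z_i}g_\ell(Z)^\top\big].\tag{11}$$

Let $\rho\le B$ be the largest rank of $[Q_1(C)k,\dots,Q_B(C)k]$ over $C\succ0$ and $k\in\mathbb R^n$. If $\rho=0$, then $F$ is constant, and Lemma 6 applies with $K=M^{-1}/2$, any $k\neq0$, small $t>0$ and large $L$.

Otherwise, reorder the entries so that some $\rho\times\rho$ minor $\pi(C,k)$ of

$$[\,CQ_1(C)k,\ \dots,\ CQ_\rho(C)k\,]$$

is nonzero at a point $(C_*,k_*)$. The function $\pi$ is continuous, and it is a polynomial in $k$. We treat part (ii) first, and put $j=\rho N<d\le n$.

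**Step 1: the minor survives at rank $j$.** We claim that, for every $\beta>0$, some $V\in\mathbb R^{n\times j}$ of rank $j$ satisfies $VV^\top\prec I/\beta$ and $\pi(VV^\top,k_*)\ne0$.

Use Equation (11) with an independent block of $N$ draws for each column. By multilinearity, $\pi(C,k_*)=\mathbb E\,\Gamma(Z)$, where $Z$ now has $j$ independent $\mathcal N(0,C)$ columns, and $\Gamma$ is continuous with polynomial growth. The law of $Z$ is invariant under $Z\mapsto ZU$ for $U\in O(j)$. After averaging over $U$, we may assume that $\Gamma(ZU)=\Gamma(Z)$.

Suppose that the claim fails, and fix any $V$ of rank $j$. Taking $C=V\Theta^{-1}V^\top$ gives

$$\int_{\mathbb R^{j\times j}}\Gamma(VX)\,e^{-\operatorname{tr}(\Theta XX^\top)/2}\,dX=0\qquad\text{for all }\Theta\succ\beta\|V\|^2I .$$

The function $\Gamma(VX)$ depends only on $XX^\top$. By uniqueness of the Laplace transform on the positive semidefinite cone, it vanishes for almost every $X$, and by continuity it vanishes at $X=I$. Matrices of rank $j$ are dense, so $\Gamma=0$. This contradicts $\pi(C_*,k_*)\ne0$.

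**Step 2: the minor survives for almost every operator.** The conclusions of Step 1 are open in $(V,k_*)$. Perturb $k_*$ so that every $\Pi_ik_*$ is nonzero. These $d$ vectors are independent, so we can then perturb $V$ to make every $j\times j$ minor of $[V^\top\Pi_1k_*,\dots,V^\top\Pi_dk_*]$ nonzero.

Any $j+1$ of these columns have a linear dependence with no zero coefficient. Since $j<d$, a generic vector $c$ in the kernel therefore has no zero entry. Put

$$C_0=VV^\top,\qquad h=\sum_ic_i\Pi_ik_*,\qquad\text{so that }C_0h=0 .$$

The polynomial $\tau\mapsto\pi(C_0,\sum_i\tau_i\Pi_ih)$ on $\mathbb R^d$ is nonzero at $\tau_i=1/c_i$. Hence, for almost every $m\in(0,\beta)^d$, the matrix $M=\sum_im_i\Pi_i$ satisfies

$$C_0h=0,\qquad C_0\prec M^{-1},\qquad\pi(C_0,M^{-1}h)\ne0 .\tag{12}$$

Taking $\beta=1,2,\dots$ provides such a pair $(C_0,h)$ for almost every $m\in(0,\infty)^d$.

For part (i), run the same argument with the $n$ coordinate projectors. It shows that the rational function $A\mapsto\pi(C_0,(A^\top A)^{-1}h)$ is not identically zero. Thus Equation (12) holds for almost every $A$ with $\|A\|^2<\beta$, and we again let $\beta$ range over the integers. From now on we use only Equation (12).

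**Step 3: matching the first $\rho$ entries.** Let

$$K_0=M^{-1/2}(M^{1/2}C_0M^{1/2})^{1/2}M^{-1/2},\qquad k_0=M^{-1}h .$$

Then $K_0MK_0=C_0$ and $0\preceq K_0\prec M^{-1}$. Also $K_0h=0$, because $\|M^{1/2}K_0h\|^2=h^\top C_0h=0$. For $\varepsilon\ge0$ and $z\in\mathbb R^n$, put $K=K_0+\varepsilon I$ and $k=k_0+\varepsilon z$. Then

$$u=KMk=\varepsilon v,\qquad v=h+K_0Mz+\varepsilon Mz .$$

The matrices $C^\pm=(K\pm tkk^\top)M(K\pm tkk^\top)$ are positive semidefinite for every $t$. By Equations (6) and (10),

$$F_\ell(C^+)-F_\ell(C^-)=4t\varepsilon\,\Psi_\ell(z,\varepsilon,t),\qquad\Psi_\ell=\int_0^1k^\top Q_\ell\big(\tau C^++(1-\tau)C^-\big)\,v\,d\tau .$$

The map $\Psi=(\Psi_1,\dots,\Psi_\rho)$ is continuous, including at $\varepsilon=t=0$, where

$$\Psi_\ell(z,0,0)=k_0^\top Q_\ell(C_0)(h+K_0Mz).$$

These functions are affine in $z$, with gradients $MK_0Q_\ell(C_0)k_0$. Multiplying the gradients by $K_0$ gives the vectors $C_0Q_\ell(C_0)k_0$, which are independent by Equation (12). So the gradients are independent, and there is an affine map $\zeta\mapsto z(\zeta)$ on $\mathbb R^\rho$ with $\Psi(z(\zeta),0,0)=\zeta$.

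For all sufficiently small $\varepsilon$ and $t$, the map $\zeta\mapsto\zeta-\Psi(z(\zeta),\varepsilon,t)$ sends the closed unit ball into itself. Brouwer's theorem gives a zero of $\Psi$ with $\|\zeta\|\le1$.

Fix such an $\varepsilon>0$, small enough that $0\prec K\prec M^{-1}$ and that $Q_1(KMK)k,\dots,Q_\rho(KMK)k$ are independent for all $\|\zeta\|\le1$. For each small $t>0$, we obtain a vector $k=k_t$ with $F_\ell(C^+)=F_\ell(C^-)$ for $\ell\le\rho$. Along a sequence $t\to0$, these vectors converge to some $\bar k$. The independence holds at $\bar k$ too, so $\bar k\ne0$.

**Step 4: the remaining entries follow.** Choose $\alpha>0$ with $\bar D=KMK-\alpha^2\bar k\bar k^\top\succ0$. Near $(\bar D,\alpha\bar k)$, consider the $C^1$ map

$$(D,p)\mapsto\big(D,\ F(D+pp^\top)\big).$$

The gradient of its $\ell$-th summary entry with respect to $p$ is $2Q_\ell(D+pp^\top)p$. These gradients have rank at most $\rho$, by the definition of $\rho$, and the first $\rho$ are independent. By the constant rank theorem, on a neighborhood of $(\bar D,\alpha\bar k)$, every entry of $F(D+pp^\top)$ is a function of $D$ and the first $\rho$ entries.

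With $k=k_t$ and $u=KMk$, put

$$p^\pm=\alpha k\pm\frac t\alpha u,\qquad D=KMK+t^2(k^\top Mk)kk^\top-\alpha^2kk^\top-\frac{t^2}{\alpha^2}uu^\top .$$

By Equation (6), $C^\pm=D+p^\pm(p^\pm)^\top$. Both points $(D,p^\pm)$ tend to $(\bar D,\alpha\bar k)$ along our sequence, so eventually $F(C^+)=F(C^-)$.

For small $t$, we also have $0\prec K\pm tkk^\top\prec M^{-1}$. These matrices lie in $\mathcal K(0,L)$ once $L$ is large, and Lemma 6 gives the collision. □

### A.5 Proofs of Theorem 4 and Proposition 5

**A scalar identity.** For $c,m>0$, let

$$\kappa(c,m)=\frac{(c+m)^2}{m+L}-\frac{(c-m)^2}{m}.$$

Substituting $m=L/(q^2-1)$, with $q=q(m)>1$, gives

$$(m+L)(q^2-1)\,\kappa(c,m)=\big[L-c(q-1)^2\big]\big[c(q+1)^2-L\big].$$

Hence

$$\kappa(c,m)\text{ has the sign of }1-\big|\sqrt{L/c}-q(m)\big|.\tag{13}$$

**Faithfulness for $\Delta<2$.** Choose $c_\ell$ so that $\sqrt{L/c_\ell}$ is the midpoint of the range of $q$ on band $\ell$. The matrix $Q=\sum_\ell c_\ell P_\ell$ commutes with $M$. For $K\in\mathcal K(0,L)$ and $x_\pm=(Q\pm M)k$,

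$$4k^\top QKMk=x_+^\top Kx_+-x_-^\top Kx_-\ \ge\ k^\top\big[(Q+M)^2(M+LI)^{-1}-(Q-M)^2M^{-1}\big]k .$$

The eigenvalues of the bracket are $\kappa(c_\ell,m)$, with $m$ in band $\ell$. They are positive by Equation (13). Lemma 8 applies to $f=\operatorname{tr}(QC)=\sum_\ell c_\ell e_\ell$.

**A collision for $\Delta>2$.** Some band contains orthonormal eigenvectors $v_1,v_2$ of $M$, with eigenvalues $m_1,m_2$, such that $q_i=q(m_i)$ satisfy $q_1>q_2+2$. Define $c$ by $\sqrt{L/c}=(q_1+q_2)/2$. By Equation (13), $\kappa(c,m_i)<0$ for both $i$. Moreover,

$$m_1<\frac L{(q_1-1)^2}<c<\frac L{(q_2+1)^2}<m_2 .$$

Let $W=M^{-1}-(M+LI)^{-1}\succ0$. For $k=\alpha_1v_1+\alpha_2v_2$ and $x_\pm=(cI\pm M)k$,

$$x_+^\top Wx_-=\sum_{i=1}^2\alpha_i^2\,(c^2-m_i^2)\,v_i^\top Wv_i .$$

The two coefficients have opposite signs, so we can choose $k\ne0$ that makes this sum vanish. Then $x_-\neq0$, and we put

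$$K_1=(M+LI)^{-1}+\frac{Wx_-x_-^\top W}{x_-^\top Wx_-}.$$

By the Cauchy–Schwarz inequality, $K_1\in\mathcal K(0,L)$. Its quadratic form agrees with that of $(M+LI)^{-1}$ at $x_+$, and with that of $M^{-1}$ at $x_-$. Therefore

$$4c\,k^\top K_1Mk=\sum_{i=1}^2\alpha_i^2\,\kappa(c,m_i)<0 .$$

The matrix $K_2=(M+LI)^{-1}+W/2$ lies in the interior of $\mathcal K(0,L)$ and commutes with $M$, so $k^\top K_2Mk>0$. Some $K$ on the open segment between $K_1$ and $K_2$ thus satisfies $k^\top KMk=0$, and this $K$ is also interior.

For small $t>0$, both matrices $K\pm tkk^\top$ lie in $\mathcal K(0,L)$. Each $P_\ell k$ equals $k$ or $0$, so Equation (6) gives

$$e_\ell(C^+)-e_\ell(C^-)=4t\,k^\top P_\ell KMk=0\qquad\text{for every }\ell .$$

Lemma 6 completes the proof of Theorem 4. □

**Centering.** Choose $\theta$ with $\|M\|/(\|M\|+L)<\theta<1$, so that $K=\theta M^{-1}$ is interior to $\mathcal K(0,L)$. The bands are nonzero and mutually orthogonal, so some $k$ satisfies $\|P_\ell k\|^2=\operatorname{tr}(P_\ell M^{-1})$ for every $\ell$. Here $u=\theta k$, and Equation (6) gives

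$$e_\ell(C^\pm)=\big(\theta^2+t^2k^\top Mk\pm2\theta t\big)\operatorname{tr}(P_\ell M^{-1}).$$

For small $t>0$, both vectors of energies are positive multiples of the same vector, so their centered logarithms agree. Lemma 6 proves Proposition 5. □
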